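# On a Two-Point Proof of the Superlevel Set Theorem for Manifold-Based Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based defenses move an input back to the data manifold before classifying it. Their analysis depends on whether the density of noisy data still tells the classes apart. The main theorem of Jang, Jha and Jha gives a threshold at which the density superlevel set contains every class manifold and keeps different classes in different connected components. We give a simpler proof with the same hypotheses and constants. The original proof surrounds each class by a neighborhood and analyzes the components of their union. Ours chooses two points and bounds the distance between them from both sides.

## 1 Introduction

A classifier can often be fooled by a small perturbation of its input. One family of defenses projects the input onto an approximation of the data manifold supplied by a generative model (Ilyas et al., 2017; Samangouei et al., 2018). Such a model is trained on noisy samples, so it sees the manifold only through a density on the ambient space.

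Jang et al. (2020, Theorem 1) showed that if the classes are far apart relative to the noise, a superlevel set of this density includes them and separates them. Their proof passes through three lemmas and a corollary. It then matches three families of sets: the classes, their neighborhoods, and the components of the superlevel set. We ask:

> Can the classes be separated without determining the components of any auxiliary set?

The answer is **yes**. A connected set that joins two classes contains a point halfway across the gap. If the density there is high, some point of the manifold must be within noise range of it, and none is.

**Contributions and Roadmap.** Section 2 credits earlier work, and Section 3 fixes the data model. Section 4 states the main theorem and its consequences for generative models. Our contribution is the proof in Appendix C.1, which uses only the definitions and three elementary facts recalled in Appendix A. Appendix B contains examples, and Appendix D compares the two proofs. The original proof is already elementary. The simplification lies in its separation half, and for inclusion we use the same estimate as Jang et al.

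## 2 Related work

### 2.1 Superlevel sets and separation of classes

The only earlier proof of this theorem that we know is that of Jang et al. (2020, Appendix C.1). Analogous theorems for localized kernels appear in Cloninger and Mhaskar (2020), Mhaskar and O'Dowd (2025), and O'Dowd (2026). That line of work also places the thresholded set inside separated neighborhoods of the classes.

Our choice of a halfway point has a direct precedent in density clustering. Chaudhuri et al. (2014, Lemma B.1), following Chaudhuri and Dasgupta (2010), start with distinct components of a superlevel set. They separate them by the points whose distance from one component is half the smallest gap. We use this device in the other direction, starting with the classes and concluding that the components are distinct. Our second point comes from the standard first-moment principle.

### 2.2 Generative models for disconnected data

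A continuous generator with a connected latent space must produce points between any disconnected classes that it reaches. Luzi et al. (2020) show that such points have positive probability, and Tanielian et al. (2020) give quantitative bounds for Lipschitz generators. Section 4.3 records the version of this known obstruction that follows from the main theorem.

## 3 Background

We use the model of Jang et al. (2020).

### 3.1 Requirements

The classes are nonempty, pairwise disjoint manifolds $M_1,\dots,M_l\subset\mathbb R^n$. Their union $M$, the *data-generating manifold*, is a compact Riemannian manifold with a probability measure $p_M\,dM$. We write $X$ for a random point of $M$ with this law.

### 3.2 Extending density

Each $x\in M$ carries a noise density $\nu_x$ on $\mathbb R^n$. An observation is $X$ plus a vector drawn from $\nu_X$, so its density is

$$
p(y)=\int_M \nu_x(y-x)\,p_M(x)\,dM(x)=\mathbb E\big[\nu_X(y-X)\big]. \tag{1}
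$$

## 4 Topological properties of noisy data

This section contains the statements. Their proofs are in Appendix C.

### 4.1 Superlevel sets and noise radii

For a density $f$ and a threshold $\lambda>0$, put $L_{f,\lambda}=\{y: f(y)\ge\lambda\}$. Let $B_r(y)$ be the Euclidean ball with center $y$ and radius $r$.

**Definition 1 (Radii).** A threshold $\lambda$ is *small-enough* if no $L_{\nu_x,\lambda}$ is empty.

- The *bounding radius* $\delta_\lambda$ is the least $\delta$ such that, for all $x\in M$ and $v\in\mathbb R^n$, $\ \nu_x(v)\ge\lambda$ implies $\|v\|\le\delta$.
- The *guaranteeing radius* $\epsilon_\lambda$ is the greatest $\epsilon$ such that, for all $x\in M$ and $v\in\mathbb R^n$, $\ \|v\|\le\epsilon$ implies $\nu_x(v)\ge\lambda$.

These are the numbers $\max_x\delta_{x,\lambda}$ and $\min_x\epsilon_{x,\lambda}$ of Jang et al. The role of their assumptions on the noise is to make these radii exist. We assume only that the two radii named in Theorem 1 exist.

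### 4.2 Main theorem

**Definition 2 (Local mass).** $\displaystyle\omega_\epsilon=\min_{y\in M}\Pr[X\in B_\epsilon(y)]$.

**Definition 3 (Class-wise distance).** $d_{\rm cw}$ is the least distance between two points of $M$ that belong to different classes.

**Theorem 1 (Jang et al., 2020).** Let $\lambda$ be small-enough and put $\epsilon=\epsilon_\lambda$. Take a threshold $\lambda^*\le\omega_\epsilon\lambda$ and put $\delta^*=\delta_{\lambda^*}$. If $d_{\rm cw}>2\delta^*$, then:

- **(Inclusion)** $M\subseteq L_{p,\lambda^*}$.
- **(Separation)** No connected component of $L_{p,\lambda^*}$ meets two different classes. In particular, none contains more than one $M_i$.

The original statement of separation is the "in particular" clause. The two forms agree when the classes are connected, and the first is stronger otherwise.

### 4.3 Application to the generative model

Let $G$ be a continuous map from a latent space to $\mathbb R^n$, and let $A$ be a set of latent vectors.

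**Theorem 2.** Under the hypotheses of Theorem 1, if $A$ has fewer than $l$ components, then $G(A)$ has fewer components than $L_{p,\lambda^*}$.

**Corollary 1.** If moreover $G(A)$ meets every class, then some point of $G(A)$ lies outside $L_{p,\lambda^*}$.

These correspond to Theorem 2 and Corollary 1 of Jang et al., who take $A$ to be a superlevel set of a mixture of fewer than $l$ Gaussians. Their statements use the superlevel set of the generated density in place of $G(A)$. The two sets coincide when $G$ is a volume-preserving diffeomorphism. For general continuous $G$ they differ, and those two statements fail as printed (Appendix B). This does not affect their main theorem.

## 5 Conclusion

Inclusion is one use of Markov's inequality. Separation is one comparison of distances, between a point supplied by the intermediate value theorem and a point supplied by averaging. The manifold structure and the topology of neighborhoods play no part.

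## A Mathematical background

**(F1) Intermediate values.** A continuous image of a connected set is connected. In particular, a continuous real function on a connected set takes every value between any two of its values (Munkres, 2000, §§23–24).

**(F2) Distance to a set.** For nonempty $S\subseteq\mathbb R^n$, the function $d(y,S)=\inf_{s\in S}\|y-s\|$ satisfies $|d(y,S)-d(x,S)|\le\|y-x\|$, so it is continuous. To see this, take the infimum over $s$ in the triangle inequality and then exchange $x$ and $y$.

**(F3) First moment.** If a nonnegative random variable $W$ has mean at least $t\in\mathbb R$, then $W\ge t$ at some sample point. Otherwise $t-W$ would be everywhere positive and would have positive mean.

## B Examples

These examples explain the formulation of Section 4.3. The proofs do not use them.

**Generators need not preserve superlevel sets.** In $\mathbb R^2$, let $M_1=\{-3\}\times[0,\frac12]$ and $M_2=\{3\}\times[0,\frac12]$. Take $X$ uniform on $M$ and standard Gaussian noise. For $\lambda=e^{-1/2}/(2\pi)$ we have $\epsilon=1$ and $\omega_\epsilon=\frac12$. The threshold $\lambda^*=e^{-2}/(2\pi)$ is below $\lambda/2$ and gives $\delta^*=2$. Since $d_{\rm cw}=6$, Theorem 1 applies.

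The two coordinates of an observation are independent and have smooth positive densities. Let $F_1,F_2$ be their distribution functions, and let $\Phi$ be the standard normal distribution function. The usual quantile transform

$$
G(z_1,z_2)=\big(F_1^{-1}(\Phi(z_1)),\,F_2^{-1}(\Phi(z_2))\big)
$$

is a diffeomorphism of $\mathbb R^2$ that carries one standard Gaussian exactly to $p$. The generated and target densities therefore have identical superlevel sets, although there is one Gaussian and there are two classes.

**Counting Gaussians does not bound the number of components.** We use two crossing elongated Gaussians, a configuration known to create an extra mode (Ray and Lindsay, 2005). The function

$$
g(u,v)=2^{-(u-1)^2-16v^2}+2^{-(v-1)^2-16u^2}
$$

is proportional to a mixture of two Gaussian densities. It is at least $1$ at $(0,0)$, $(1,0)$ and $(0,1)$. On the lines $u=\frac12$ and $v=\frac12$ it is at most $2^{-1/4}+2^{-4}<1$. Hence $\{g\ge1\}$ has at least three components.

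## C Proofs

### C.1 Proof of Theorem 1

*Inclusion.* Let $y\in M$. By the definition of $\epsilon$, we have $\nu_X(y-X)\ge\lambda$ whenever $X\in B_\epsilon(y)$. So (1) gives

$$
p(y)\ \ge\ \lambda\Pr[X\in B_\epsilon(y)]\ \ge\ \lambda\,\omega_\epsilon\ \ge\ \lambda^*.
$$

*Separation.* Suppose that a connected set $C\subseteq L_{p,\lambda^*}$ meets $M_i$ and another class. The continuous function $h=d(\cdot,M_i)$ is $0$ on $M_i$ and at least $d_{\rm cw}$ on the rest of $M$. By (F1), some $y\in C$ has $h(y)=d_{\rm cw}/2$. Since $\mathbb E[\nu_X(y-X)]=p(y)\ge\lambda^*$, by (F3) some $x\in M$ has $\nu_x(y-x)\ge\lambda^*$. The definition of $\delta^*$ and (F2) now give

$$
\delta^*\ \ge\ \|y-x\|\ \ge\ |h(y)-h(x)|\ \ge\ d_{\rm cw}/2,
$$

where the last step holds because $h(x)=0$ or $h(x)\ge d_{\rm cw}$. This contradicts $d_{\rm cw}>2\delta^*$. ∎

### C.2 Proofs for Section 4.3

*Proof of Theorem 2.* Choose one point from each class. By Theorem 1, these points lie in $l$ different components of $L_{p,\lambda^*}$. By (F1), $G(A)$ is a union of fewer than $l$ connected sets, so it has fewer than $l$ components. ∎

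*Proof of Corollary 1.* The set $G(A)$ meets $l$ classes and has fewer than $l$ components, so one of its components meets two classes. By Theorem 1, this connected set cannot lie inside $L_{p,\lambda^*}$. ∎

## D Further discussions

### D.1 Comparison with the original proof

Our inclusion estimate is the computation in Lemma 2 of Jang et al., written as an expectation. Their proof of separation has five steps:

1. Bound $p$ outside the $\delta^*$-neighborhood of $M$.
2. Observe that the neighborhoods of the classes are pairwise disjoint.
3. Identify those neighborhoods as the connected components of their union.
4. Place each component of $L_{p,\lambda^*}$ in one neighborhood.
5. Use inclusion to place each class in one component of $L_{p,\lambda^*}$, and compare the two placements.

The averaging behind step 1 and the triangle inequality behind step 2 remain in our proof, each applied once. One use of the intermediate value theorem replaces the neighborhoods and all of steps 3–5. As a result, separation no longer depends on inclusion.

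The removed steps also carry obligations that the original proof leaves implicit. Step 3 needs each neighborhood to be connected and relatively open in the union. Steps 3 and 5, as written, need every class to be connected. These points can be dealt with, but in Appendix C.1 they do not arise.

Finally, Jang et al. derive their Corollary 1 from Urysohn's lemma and the normality of metric spaces. Appendix C.2 needs neither.

### D.2 What the proof uses

Appendix C.1 does not use compactness, smoothness, connectedness of the classes, finiteness of $l$, or continuity of any density. It applies unchanged to any family of nonempty classes and any probability measure on their union for which the expectation in (1) is defined. In that setting, the minima in Definitions 2 and 3 are read as infima.
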